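Claude

*Autonomous unpublished manuscript*

Research Article

# A Short Proof of the Existence of Noninterior Homotopy Paths for a Class of Multiobjective Programming Problems

Su, Zha, and Xu proposed a homotopy that leads from a possibly infeasible point to the KKT points of a nonconvex multiobjective program. We give a short proof of their main theorem, based on one compactness argument and the ordinary Sard theorem. The hypotheses are those their proof uses, including locally uniform coercivity and a nonsingularity condition. The conclusion is a bounded smooth path whose limit points all solve the KKT system. Three examples show that neither of these two hypotheses can be omitted and that the limit point need not be unique. The path exists for every admissible initial point and almost every perturbation vector, and also for every perturbation vector and almost every admissible initial point. The full hypotheses turn out to exclude equality constraints, but the first result needs only a weaker form of them, which admits such constraints.

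## 1. Introduction

For vectors, $x\leqq y$ and $x<y$ mean that the inequality holds in every coordinate, and $R^m_+$ and $R^m_{++}$ are the sets $\{u\geqq 0\}$ and $\{u>0\}$. We study the multiobjective program

$$\min f(x)\quad\text{s.t.}\quad g(x)\leqq 0,\quad h(x)=0, \tag{1}$$

with $C^3$ maps $f:R^n\to R^p$, $g:R^n\to R^m$, and $h:R^n\to R^l$. Gradients are columns, and $U=\operatorname{diag}(u)$. A point $x$ is a Karush-Kuhn-Tucker (KKT) point if there are $u$, $v$, and $\lambda\in R^p_+\setminus\{0\}$ with

$$\begin{gathered}\nabla f(x)\lambda+\nabla g(x)u+\nabla h(x)v=0,\qquad h(x)=0,\\ Ug(x)=0,\qquad g(x)\leqq0,\qquad u\geqq0.\end{gathered} \tag{2}$$

Kellogg, Li, and Yorke [1] and Smale [2] solved nonlinear equations by following a regular level curve of an explicit map. Chow, Mallet-Paret, and Yorke [3] based such methods on a transversality theorem. Lin, Yu, and Feng [4] introduced a combined homotopy for convex programming, and Song and Yao [5] treated (1) under the normal cone condition. Zhao et al. [6] and Ogunleye et al. [7] worked with other cone conditions. The theorems in [4–7] require an interior initial point.

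Su, Zha, and Xu [8] removed this requirement by shifting the constraints. The proof of their main result [8, Theorem 6] is the only one known to us. It uses a uniqueness lemma for the initial system, a rank computation for the parameterized Sard theorem, and a bound on $\lambda$ taken from [5]. It then bounds $v$ and bounds $u$ in three separate cases.

Two observations shorten the proof. First, each multiplier enters the homotopy with two coefficients, and adding them bounds $v$ and $(1-\mu)u$ together, for all values of the homotopy parameter $\mu$. One argument then shows that the whole admissible zero set is compact and that the initial system has just one solution. Second, the homotopy equation can be solved for its own parameters. Its zero set is therefore a level set, as in [1, 2], and no transversality theorem or accompanying rank computation is needed. The use of the cone condition at $\mu=1$ follows [8], and the final argument with one-dimensional manifolds is classical [1–3].

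The printed wording of [8, Theorem 6] is false, so we prove a corrected statement. The proof in [8] adds a nonsingularity hypothesis, applies coercivity along moving points, and examines only limit points of the path. Our statement makes these three features explicit, and we show that none can simply be removed.

Section 2 contains the complete proof. Section 3 gives the counterexamples, which the proof does not use, and Section 4 concludes.

## 2. Theoretical Analysis of the Noninterior Homotopy

Let $\Lambda^+=\{\lambda\in R^p_+:\sum_q\lambda_q=1\}$ and $\Lambda^{++}=\Lambda^+\cap R^p_{++}$. An initial point is any

$$w^{(0)}=(a,u^{(0)},0,\lambda^{(0)})\in R^n\times R^m_{++}\times\{0\}\times\Lambda^{++}.$$

It determines the vectors $c$ and $\beta$ by

$$c_i=\begin{cases}2g_i(a)(g_i(a)+1),&g_i(a)>0,\\ 1,&g_i(a)=0,\\ 0,&g_i(a)<0,\end{cases}\qquad \beta_i=u_i^{(0)}(c_i-g_i(a))>0. \tag{3}$$

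For $0\le\mu\le1$, put

$$\Omega(\mu)=\{x:g(x)\leqq\mu c,\ h(x)=\mu h(a)\},\qquad I(x,\mu)=\{i:g_i(x)=\mu c_i\}.$$

Thus $a\in\Omega(1)$ and $I(a,1)=\emptyset$.

Let $\xi_i,\eta_j:R^n\times R\to R^n$ be $C^2$ maps with $\xi_i(x,0)=\eta_j(x,0)=0$. For $I\subset\{1,\dots,m\}$, $y,u\in R^I_+$, and $z,v\in R^l$, write

$$S_I(x;y,z,u,v)=\sum_{i\in I}\bigl(y_i\nabla g_i(x)+\xi_i(x,u_i)\bigr)+\nabla h(x)z+\sum_{j=1}^l\eta_j(x,v_j).$$

We omit the subscript when $I=\{1,\dots,m\}$ and abbreviate $(y,z,u,v)$ by $\zeta$. The assumptions are as follows.

**(C₁)** The union of the sets $\Omega(\mu)$ is bounded.

**(C₂)** If $x^k\in\Omega(\mu_k)$, $(x^k,\mu_k)\to(x,\mu)$, and $\|\zeta^k\|\to\infty$, then $\|S_{I(x,\mu)}(x^k;\zeta^k)\|\to\infty$.

**(C₃)** If $x\in\Omega(\mu)$ and $S_{I(x,\mu)}(x;\zeta)=0$, then $\zeta=0$.

**(C₄)** If $x\in\Omega(1)$, then no point $x+S_{I(x,1)}(x;0,0,u,v)$ other than $x$ lies in $\Omega(1)$.

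**(C₅)** The matrix $\nabla h(a)^TE$ is nonsingular, where $E$ has columns $\partial_{v_j}\eta_j(a,0)$. This condition is void if $l=0$.

For $w=(x,u,v,\lambda)\in R^{n+m+l}\times\Lambda^+$ and a perturbation vector $\alpha\in R^n$, the homotopy of [8] is

$$H(w,\mu)=\begin{pmatrix}(1-\mu)(\nabla f(x)\lambda+\mu\alpha)+S\bigl(x;(1-\mu)^2u,(1-\mu)v,\mu(1-\mu)u,\mu v\bigr)+\mu(x-a)\\ h(x)-\mu h(a)\\ U(g(x)-\mu c)+\mu\beta\\ (1-\mu)\bigl(1-\sum_q\lambda_q\bigr)(1,\dots,1)^T-\mu(\lambda-\lambda^{(0)})\end{pmatrix}. \tag{4}$$

*Remark 1.* (1) Our $a$, $c$, and $h(a)$ are written $x^{(0)}$, $\gamma(g(x^{(0)})+e_m)$, and $\theta h(x^{(0)})$ in [8]. The value of $\beta$ in (3) is forced by $H(w^{(0)},1)=0$. The $C^2$ regularity of $\xi_i$ and $\eta_j$ is specified in the introduction of [8].

(2) Condition (C₅) is assumed in the second paragraph of the proof of [8, Theorem 6]. Condition (C₂) is printed there with $x$ fixed, but it is applied along sequences in [8, (15), (19), (22)]. We require it only for $y,u\geqq0$, as in (C₃).

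(3) The proof in [8] also uses boundedness in the form (C₁). Theorem 7 below needs only that $\Omega(1)$ be bounded. Two further hypotheses of [8] are unnecessary: strict feasibility of each $\Omega(\mu)$, and the cone condition at $\mu=0$.

Since $\lambda\in\Lambda^+$, the last row of (4) is just $-\mu(\lambda-\lambda^{(0)})$. We therefore work with the closed set

$$Z=\{(w,\mu):H(w,\mu)=0,\ 0\le\mu\le1,\ x\in\Omega(\mu),\ u\geqq0,\ \lambda=\lambda^{(0)}\}.$$

It contains $(w^{(0)},1)$, and its points with $\mu=0$ solve (2). On $Z$, the third row gives

$$u_i=\frac{\mu\beta_i}{\mu c_i-g_i(x)}\qquad\text{for } i\notin I(x,\mu), \tag{5}$$

and it shows that $I(x,\mu)=\emptyset$ when $\mu>0$.

**Lemma 2.** *Under (C₁)–(C₄), the set $Z$ is compact, and $(w^{(0)},1)$ is its only point with $\mu=1$.*

*Proof.* Take a sequence $(w^k,\mu_k)$ in $Z$. By (C₁), we may pass to a subsequence with $(x^k,\mu_k)\to(x,\mu)$, where $x\in\Omega(\mu)$. Put $I=I(x,\mu)$. For $i\notin I$, the sequence $u_i^k$ converges by (5). The first row of (4) then shows that

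$$S_I\bigl(x^k;\ (1-\mu_k)^2u_I^k,\ (1-\mu_k)v^k,\ \mu_k(1-\mu_k)u_I^k,\ \mu_kv^k\bigr) \tag{6}$$

is bounded. By (C₂), so are the four arguments after the semicolon. Adding the first to the third and the second to the fourth shows that $(1-\mu_k)u_I^k$ and $v^k$ are bounded. Along a further subsequence they have limits $\bar u\geqq0$ and $v$.

If $\mu<1$, it follows that $w^k$ converges. If $\mu=1$, the first row gives in the limit

$$x+S_I(x;0,0,\bar u,v)=a\in\Omega(1).$$

Hence $x=a$ by (C₄), and then $v=0$ by (C₃). Also $I=I(a,1)=\emptyset$, so $u^k\to u^{(0)}$ by (3) and (5). Thus $w^k\to w^{(0)}$.

This proves compactness. Applied to a constant sequence, it also proves the second assertion. $\square$

We use two classical facts.

**Lemma 3** (Sard [9], with the implicit function theorem). *Let $\Phi:M\to N$ be a $C^2$ map of manifolds without boundary, with $\dim M=\dim N+1$. For almost all $b\in N$, the set $\Phi^{-1}(b)$ is a one-dimensional $C^2$ submanifold without boundary, possibly empty.*

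**Lemma 4** (see [10, Appendix]). *A connected one-dimensional $C^2$ submanifold of Euclidean space with exactly one boundary point is $C^1$ diffeomorphic to $[0,\infty)$.*

The proof in [8] chooses $\alpha$ generically, together with the initial point. In fact, a generic $\alpha$ alone suffices.

**Theorem 5.** *Let $w^{(0)}$ be any initial point for which (C₁)–(C₅) hold. For almost all $\alpha$, there is a bounded embedded $C^1$ curve $(w(s),\mu(s))$, $0\le s<\infty$, such that*

$$H(w(s),\mu(s))=0,\qquad (w(0),\mu(0))=(w^{(0)},1),\qquad \lim_{s\to\infty}\mu(s)=0. \tag{7}$$

*The limit points of $w(s)$ as $s\to\infty$ form a nonempty connected set. Each of them solves (2), so its $x$-component is a KKT point of (1). In particular, $w(s)$ converges if the solutions of (2) with $\lambda=\lambda^{(0)}$ are isolated.*

*Proof. Step 1: for almost all $\alpha$, the set $Z^\circ=Z\cap\{0<\mu<1\}$ is a one-dimensional manifold.* By (C₃), $\nabla h$ has rank $l$ on each $\Omega(\mu)$. Hence

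$$M=\{(x,v,\mu):0<\mu<1,\ g(x)<\mu c,\ h(x)=\mu h(a),\ v\in R^l\}$$

is a manifold of dimension $n+1$. Substitute (5) and $\lambda=\lambda^{(0)}$ into the first row of $H=0$, and divide by $\mu(1-\mu)$. The equation becomes $\alpha=\Phi(x,v,\mu)$, where $\Phi:M\to R^n$ is $C^2$ and does not involve $\alpha$. So $Z^\circ$ is the graph of (5) over $\Phi^{-1}(\alpha)$, and Lemma 3 applies.

*Step 2: whenever $Z^\circ$ is such a manifold, the conclusion holds.* At $(w^{(0)},1)$, differentiate the first three rows of (4) with respect to $(x,u,v)$. A vector in the kernel satisfies

$$\dot x+E\dot v=0,\qquad \nabla h(a)^T\dot x=0,\qquad u_i^{(0)}\nabla g_i(a)^T\dot x=(c_i-g_i(a))\dot u_i.$$

By (C₅), $\dot v=0$, and then $\dot x=0$ and $\dot u=0$. The inequalities $u\geqq0$ and $g(x)\leqq\mu c$ are strict at this point. By the implicit function theorem, $Z$ is therefore a $C^2$ graph over an interval $1-\delta<\mu\le1$ near $(w^{(0)},1)$.

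By Lemma 2, $Z\cap\{\mu>0\}$ is thus a one-dimensional manifold whose only boundary point is $(w^{(0)},1)$. Lemma 4 parametrizes the component $\Gamma$ of this point by $s\in[0,\infty)$. Components are relatively closed, so $\Gamma\cap\{\mu\ge\varepsilon\}$ is compact for each $\varepsilon>0$. Hence $\mu(s)\to0$.

The limit set of the curve is a decreasing intersection of nonempty compact connected sets, namely the closures of its tails. It is therefore nonempty and connected. It lies in $Z\cap\{\mu=0\}$, where (2) holds. $\square$

*Remark 6.* (1) The proof works with any $C^2$ vector field in place of $\nabla f(x)\lambda^{(0)}$.

(2) It uses (C₂) only for arguments of the form (6), and (C₃) only for $\zeta=(0,z,0,0)$ and $\zeta=(0,0,0,v)$. Theorem 5 therefore holds under these restricted conditions, which admit equality constraints. For instance, let $\xi_i=u_i\nabla g_i$ and $\eta_j=v_j\nabla h_j$. Then (6) equals

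$$(1-\mu_k)\nabla g_I(x^k)u_I^k+\nabla h(x^k)v^k.$$

The restricted conditions and (C₅) follow from linear independence of the equality and active inequality gradients on each $\Omega(\mu)$. Condition (C₄) becomes the normal cone condition for $\Omega(1)$.

The printed statement of [8, Theorem 6] does not restrict $\alpha$. We obtain this version by solving for $w^{(0)}$ instead.

**Theorem 7.** *If $\Omega(1)$ is bounded and (C₂)–(C₅) hold in full, then $l=0$ and (C₁) holds. For every $\alpha$, the conclusion of Theorem 5 holds for almost all initial points $w^{(0)}$ satisfying these hypotheses.*

*Proof.* Suppose that $l\ge1$. The point $a$ is strictly feasible for the constraint functions $g-c$ and $h-h(a)$. All of their shifted feasible sets equal $\Omega(1)$, so they satisfy (C₁)–(C₅). Apply Theorem 5 to them with the vector field $\eta_1(x,1)$, as Remark 6(1) allows. We obtain $x\in\Omega(1)$, a vector $v$, and $u\geqq0$ supported on $I(x,1)$ with

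$$\eta_1(x,1)+\nabla g(x)u+\nabla h(x)v=0.$$

This contradicts (C₃). Hence $l=0$, and (C₁) follows from $\Omega(\mu)\subset\Omega(1)$.

Fix $\alpha$ and one of the $3^m$ choices of formulas in (3), regarded as a $C^3$ map $c(a)$ on all of $R^n$. For $0<\mu<1$, the first row of $H=0$ gives $a$ explicitly as a $C^2$ function $A(w,\mu)$. The remaining rows give

$$u_i^{(0)}=\frac{u_i\,(\mu c_i(A)-g_i(x))}{\mu\,(c_i(A)-g_i(A))},\qquad\lambda^{(0)}=\lambda .$$

These formulas define a $C^2$ map $\Psi:(w,\mu)\mapsto w^{(0)}$ into $R^n\times R^m\times\Lambda^{++}$. Its domain is the open subset of $R^n\times R^m_{++}\times\Lambda^{++}\times(0,1)$ where $c(A)>g(A)$.

For initial points to which the chosen formulas apply, $Z^\circ=\Psi^{-1}(w^{(0)})$. By Lemma 3, $Z^\circ$ is a one-dimensional manifold unless $w^{(0)}$ lies in one of $3^m$ null sets. Step 2 above finishes the proof. $\square$

## 3. Counterexamples

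The following examples justify the three corrections described in Section 1. Each concerns a nonempty open set of pairs $(w^{(0)},\alpha)$, and each also satisfies the two hypotheses dropped in Remark 1(3). We take $p=1$; repeating the objective gives any $p$. By the third row of (4), every continuous curve of zeros from $(w^{(0)},1)$ with $0<\mu\le1$ stays in $Z$.

*Example 1* (the path need not converge). Oscillating central paths are known from Gilbert, Gonzaga, and Karas [11]. The same behavior occurs here. Let $n=2$, $l=0$, and

$$g_1=x_1^2-1,\qquad g_2=x_2^2-x_2,\qquad \xi_i=u_i\nabla g_i,\qquad f=x_2^4(2+x_1\sin L),$$

where $L=\log|x_2|$ and $f=0$ for $x_2=0$. Then $f$ is $C^3$. The sets $\Omega(\mu)$ are rectangles with independent active gradients, and (C₁)–(C₅) hold for every $a$.

Take any $a\in(-1,1)\times(0,1)$, any $u^{(0)}$, and any $\alpha$. Then $c=0$, and on $Z^\circ$ the first row reads

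$$\begin{aligned}\frac{\partial_1f}{\mu}&=-\frac{2\beta_1x_1}{1-x_1^2}-\frac{x_1-a_1}{1-\mu}-\alpha_1,\\ \frac{x_2\,\partial_2f}{\mu}&=\beta_2\frac{1-2x_2}{1-x_2}-x_2\Bigl(\frac{x_2-a_2}{1-\mu}+\alpha_2\Bigr).\end{aligned} \tag{8}$$

Suppose that $\mu\to0$ and $x\to x^*$ along a path in $Z^\circ$. By Lemma 2, $x^*$ is a KKT point. For $x_2>0$ we have $\partial_2f=x_2^3D$, where

$$D=8+4x_1\sin L+x_1\cos L\in[3,13].$$

So (2) forces $x_2^*=0$. The first right-hand side in (8) then has a limit in $[-\infty,\infty]$, and the second tends to $\beta_2>0$. Their quotient $(\sin L)/D$ must have a limit. This is impossible, because $L$ tends continuously to $-\infty$.

*Example 2* ((C₅) cannot be omitted). Let $n=2$, $m=0$, $l=1$, and

$$f=0,\qquad h=\|x\|^2-1,\qquad \eta_1(x,v)=v^2(-x_2,x_1)^T.$$

For $a\ne0$, the sets $\Omega(\mu)$ are circles. Conditions (C₁)–(C₄) hold because $\|S\|^2=(4z^2+v^4)\|x\|^2$ and $\|x+\eta_1\|^2=(1+v^4)\|x\|^2$.

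On $\Omega(\mu)$ we have $2x^T(x-a)=\|x-a\|^2+(1-\mu)(1-\|a\|^2)$. The inner product of the first row with $2x$ therefore gives

$$(1-\mu)\bigl[4v\|x\|^2+\mu(1-\|a\|^2+2\alpha^Tx)\bigr]+\mu\|x-a\|^2=0.$$

Suppose that $\|a\|^2-2\alpha^Ta<1$, which for each $\alpha$ holds for all small $a$. Then the bracket is positive near $(w^{(0)},1)$, so no nearby zero has $\mu<1$. By Lemma 2, this point is isolated in $Z$, and no path leaves it.

*Example 3* ((C₂) with $x$ fixed is insufficient). Let $n=1$, $l=0$, and

$$f=-4x,\quad g_1=x-1,\quad g_2=-x-1,\quad \xi_1=u_1+(x-1)u_1^3,\quad \xi_2=-u_2.$$

Each $\Omega(\mu)$ is an interval containing $[-1,1]$. At its right endpoint $S_{\{1\}}\ge y_1+u_1$, and at its left endpoint $S_{\{2\}}=-(y_2+u_2)$. So all the assumptions hold if (C₂) is required only for fixed $x$.

Let $|a|<1$, $\beta_1>16$, and $\alpha<2$. At a point of $Z$ with $\mu=1/2$, we would have $(x-1)u_1=-\beta_1/2$. Twice the first row would equal

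$$-4+\Bigl(u_1-\frac{\beta_1u_1^2}{64}\Bigr)-u_2+(x-a)+\frac\alpha2<-4+\frac{16}{\beta_1}+2+1<0.$$

Hence no path reaches $\mu=1/2$.

## 4. Conclusions

Under (C₁)–(C₅), the path theorem of [8] follows from two facts: the admissible zero set is compact, and its part with $0<\mu<1$ is a level set of an explicit map. It suffices to choose either the perturbation vector or the initial point generically. Every limit point of the path solves the KKT system, while convergence to a single point needs a further hypothesis, such as isolated solutions. For problems with equality constraints, Theorem 5 should be used with the restricted conditions of Remark 6(2).
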